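\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PsiG}{\Psi_{\mathrm{G}}}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\begin{document}
\title{Covert Capacity of Classical-Quantum Channels\\ under Average Error Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bouette, Luzzi and Bloch showed that tolerating an average error probability $\epsilon$ multiplies the covert capacity of the Gaussian channel by a factor between $(1-\epsilon)^{-1/2}$ and $(1-\epsilon)^{-1}$. We study how far these bounds can be improved over finite classical-quantum channels, under the usual support and non-redundancy assumptions, with a relative entropy constraint and an unrestricted secret key. We give a variational formula for the capacity at every $\epsilon\in(0,1)$. The lower factor is best possible: binary-input qubit channels come arbitrarily close to it. The upper factor can be reduced uniformly over all these channels, and we find its best value when the input is binary or the eavesdropper's states are real matrices. For binary inputs, we obtain the exact set of possible factors. We also construct a three-input qubit channel for which padding a reliable code with all-zero codewords is strictly suboptimal.
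\end{abstract}

\section{Introduction}

In covert communication, a transmitter must deliver a message while an eavesdropper remains unsure whether the channel is in use. Over many memoryless channels, the number of nats that can be sent in this way in $n$ channel uses grows as $\sqrt n$~\cite{BGT}, and the coefficient of $\sqrt n$ is called the covert capacity. For a vanishing error probability, it is known for discrete and additive white Gaussian noise (AWGN) channels~\cite{WWZ,Bloch} and for classical-quantum channels~\cite{Wang,Bullock}.

At a fixed error probability $\epsilon$, the error criterion matters. For binary-input discrete channels under maximal error, $\epsilon$ first appears in the second-order term~\cite{TB}; see~\cite{ZZL} for recent work on that term. Under average error, the transmitter may give up on some messages and send the all-zero word for them~\cite[Appendix A]{TB}, as one does under an average power constraint~\cite[Theorem 77]{Pol}. Bouette, Luzzi and Bloch~\cite{BLB} bounded the resulting gain. Let $L_{\epsilon,\delta}$ be the covert capacity at average error probability $\epsilon$ and relative entropy $\delta$, and let $L_{0,\delta}$ be its limit as $\epsilon\to0$. For the AWGN channel, they proved
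\begin{equation}\label{eq:blb}
\frac{1}{\sqrt{1-\epsilon}}\le\frac{L_{\epsilon,\delta}}{L_{0,\delta}}\le\frac{1}{1-\epsilon}.
\end{equation}
Neither factor is specific to Gaussian noise. The lower one comes from all-zero codewords and the convexity of relative entropy. The upper one comes from Fano's inequality, and is implicit in Wang's converse for classical-quantum channels~\cite{Wang}. This raises the question of whether either factor can be improved without knowing the channel.

We answer this question for classical-quantum channels with finite input alphabets and finite-dimensional outputs, under the assumptions of Section~\ref{sec:model} and with an unrestricted key. The lower factor cannot be improved, even if the input is binary and, as in~\cite{BLB}, the receiver and the eavesdropper have the same channel. The examples are qubit channels, and no classical channel in our class could serve in their place. The upper factor can be improved, and we find its best value for binary inputs or real eavesdropper states. We also show that all-zero codewords are not always the best use of the error allowance. These results rest on a formula for $L_{\epsilon,\delta}$. We know of no earlier determination of this quantity for noncommuting eavesdropper states.

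The formula uses the Gaussian states of quantum local asymptotic normality~\cite{GJ,KG}. The sharp upper bound uses Lindeberg's replacement method (see~\cite{KM} for applications to classical channels): we exchange the eavesdropper's quantum outputs for classical ones, one at a time, and control each exchange by an inequality for logarithmic means.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:model} states the model and the results. Sections~\ref{sec:p1} to~\ref{sec:p4} contain the proofs, with two lemmas deferred to the appendices.

\section{Notation}\label{sec:notation}

Logarithms are natural, $\R_+=[0,\infty)$, $D(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma)$, and $\|\cdot\|_1$ is the trace norm. The two real Pauli matrices are $\mathsf X$ and $\mathsf Z$. For a real random variable $V$ and an independent $N\sim\mathcal N(0,1)$, we write $\PsiG(V)=D(P_{V+N}\|P_N)$.

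Let $c(a,b)=(\ln a-\ln b)/(a-b)$, with $c(a,a)=1/a$. For an invertible state $S$ with eigenvalues $s_i$, the Kubo--Mori norm of a Hermitian matrix $H$ is given by
\begin{equation}\label{eq:km}
\|H\|_S^2=\int_0^\infty\Tr\big[H(S+u)^{-1}H(S+u)^{-1}\big]\dd u=\sum_{i,j}|H_{ij}|^2c(s_i,s_j),
\end{equation}
where the entries are taken in an eigenbasis of $S$. If $\Tr H=0$ and $-\eta S\le H\le\eta S$ with $\eta\le1/2$, then, in every dimension,
\begin{equation}\label{eq:local}
\Big|D(S+H\|S)-\tfrac12\|H\|_S^2\Big|\le\eta^3 .
\end{equation}
Indeed, Taylor's formula gives $D(S+H\|S)=\int_0^1(1-r)\|H\|^2_{S+rH}\,\dd r$. The integral in~\eqref{eq:km} is decreasing and homogeneous of degree $-1$ in $S$, so $\|H\|^2_{S+rH}$ lies between $\|H\|_S^2/(1+\eta)$ and $\|H\|_S^2/(1-\eta)$. Finally, $\eta^2-\|H\|_S^2\ge0$, because it is the Kubo--Mori inner product of the positive matrices $\eta S-H$ and $\eta S+H$.

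\section{System Model and Main Results}\label{sec:model}

The channel is memoryless, with input alphabet $\{0,1,\dots,m\}$. The letter $0$ stands for silence. Letter $x$ produces a finite-dimensional state $\sigma_x$ at the receiver and $\rho_x$ at the eavesdropper, and a word $x^n$ produces the product states $\sigma_{x^n}$ and $\rho_{x^n}$. We call the channel \emph{regular} if $\sigma_0$ and $\rho_0$ are invertible, $\rho_0$ is not a convex combination of $\rho_1,\dots,\rho_m$, and $\sigma_x\ne\sigma_0$ for some $x$.

The message $W$ is uniform on $\{1,\dots,M\}$. The key $K$ is independent of $W$, uniform on a finite set of arbitrary size, and hidden from the eavesdropper. A code consists of an encoder $X^n=f(W,K)$ and, for each key $k$, a decoding measurement $\{\Lambda_{w,k}\}_w$. Throughout, $\epsilon\in(0,1)$ and $\delta>0$ are fixed. An $(n,M,\epsilon,\delta)$-code satisfies
\begin{equation}
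\E\Tr[\sigma_{X^n}\Lambda_{W,K}]\ge1-\epsilon,\qquad D\big(\E\rho_{X^n}\,\big\|\,\rho_0^{\otimes n}\big)\le\delta .
\end{equation}
If $M^*(n,\epsilon,\delta)$ is the largest message size of such a code, the covert capacity is
\begin{equation}\label{eq:defL}
L_{\epsilon,\delta}=\liminf_{n\to\infty}\frac{\ln M^*(n,\epsilon,\delta)}{\sqrt n}.
\end{equation}

For $t\in\R^m$, let
\begin{equation}
\Delta_t=\sum_{x=1}^mt_x(\rho_x-\rho_0),\qquad \|t\|=\|\Delta_t\|_{\rho_0},\qquad d(t)=\sum_{x=1}^mt_xD(\sigma_x\|\sigma_0).
\end{equation}
By regularity, $\Delta_t\neq0$ for all nonzero $t\in\R_+^m$, so $C=\max\{d(t):t\in\R_+^m,\ \|t\|=1\}$ is finite and positive. We fix a maximizer $t^*$. Wang~\cite[Theorem 1]{Wang} proved that $L_{0,\delta}=C\sqrt{2\delta}$. The ratio in~\eqref{eq:blb} is therefore the \emph{gain}
\begin{equation}
G=\frac{L_{\epsilon,\delta}}{C\sqrt{2\delta}}.
\end{equation}

We next describe the eavesdropper's state in the limit in which each letter $x\ne0$ is used $t_x\sqrt n$ times. Write $\rho_0=\sum_i\lambda_i|i\rangle\langle i|$. Let $\mathcal V$ be the space of traceless Hermitian matrices that commute with $\rho_0$, with the Euclidean norm $\|\cdot\|_{\rho_0}$. Let $\Delta_t^{\mathrm c}\in\mathcal V$ be obtained from $\Delta_t$ by deleting the entries with $\lambda_i\ne\lambda_j$. For a bosonic mode with annihilation operator $a$, let $\tau(\beta,\alpha)=(1-e^{-\beta})e^{-\beta(a-\alpha)^\dagger(a-\alpha)}$ be the displaced thermal state. Define
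\begin{equation}\label{eq:Phi}
\Phi_t=\mathcal N(\Delta_t^{\mathrm c},I_{\mathcal V})\otimes\bigotimes_{(i,j):\,\lambda_i>\lambda_j}\tau\bigg(\ln\frac{\lambda_i}{\lambda_j},\ \frac{\langle j|\Delta_t|i\rangle}{\sqrt{\lambda_i-\lambda_j}}\bigg).
\end{equation}
This is a joint state of a classical Gaussian vector and finitely many modes. For a random vector $T$, put
\begin{equation}
\Psi(T)=D(\E\Phi_T\|\Phi_0),\qquad \chi(T)=\E\,D(\Phi_T\|\E\Phi_T).
\end{equation}
Thus $\chi(T)$ is the Holevo information about $T$. Since $D(\tau(\beta,\alpha)\|\tau(\beta,0))=\beta|\alpha|^2$, we have $D(\Phi_t\|\Phi_0)=\|t\|^2/2$. For square-integrable $T$, the chain rule then gives
\begin{equation}\label{eq:chain}
\Psi(T)+\chi(T)=\tfrac12\E\|T\|^2 .
\end{equation}

\begin{proposition}\label{prop:formula}
For a regular channel, the limit in~\eqref{eq:defL} exists. It equals the supremum of the numbers $L$ for which some random vector $T$ in $\R_+^m$ satisfies
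\begin{equation}\label{eq:feasible}
\Psi(T)\le\delta,\qquad\Prob[d(T)\ge L]\ge1-\epsilon .
\end{equation}
The supremum is unchanged if $T$ is required to be bounded.
\end{proposition}

We call a pair $(T,L)$ satisfying~\eqref{eq:feasible} \emph{feasible}. To state the upper bounds, let
\begin{equation}
\psi_\epsilon(\theta)=D\big(\epsilon\,\mathcal N(0,1)+(1-\epsilon)\,\mathcal N(\theta,1)\,\big\|\,\mathcal N(0,1)\big),\qquad\theta\ge0 .
\end{equation}
This function is continuous and increases strictly from $0$ to $\infty$ (see Section~\ref{sec:p2}). Define $\Gamma=\Gamma(\epsilon,\delta)$ by $\psi_\epsilon(\Gamma\sqrt{2\delta})=\delta$.

\begin{proposition}\label{prop:upper}
Consider a regular channel.
\begin{enumerate}
\item[(a)] If the input is binary, or if $\rho_0,\dots,\rho_m$ are real in a common orthonormal basis, then $G\le\Gamma(\epsilon,\delta)$. Equality holds if $\rho_0,\dots,\rho_m$ commute.
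\item[(b)] In all cases,
\begin{equation}\label{eq:general}
2\delta(1-\epsilon)G^2-\ln\big(1+2\delta\epsilon(1-\epsilon)G^2\big)\le2\delta .
\end{equation}
\end{enumerate}
\end{proposition}

The left side of~\eqref{eq:general} increases with $G>0$ and exceeds $2\delta(1-\epsilon)^2G^2$. Hence $G$ stays a fixed distance below $1/(1-\epsilon)$ over all regular channels. For $\epsilon=1/2$ and $\delta=1$, for example, the factor $2$ can be replaced by $1.71$.

The lower bound in~\eqref{eq:blb} admits no such improvement. For $\beta\ge0$, let $\lambda_1=1/(1+e^{-\beta})$ and $\lambda_2=1-\lambda_1$. Let $\mathcal W_\beta$ be the regular binary-input channel
\begin{equation}\label{eq:qubit}
\sigma_0=\rho_0=\begin{pmatrix}\lambda_1&0\\0&\lambda_2\end{pmatrix},\qquad
\sigma_1=\rho_1=\begin{pmatrix}\lambda_1&\sqrt{\lambda_1\lambda_2}\\ \sqrt{\lambda_1\lambda_2}&\lambda_2\end{pmatrix},
\end{equation}
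and denote its gain by $G_\beta$.

\begin{proposition}\label{prop:lower}
The following statements hold.
\begin{enumerate}
\item[(a)] Every regular channel has $G>1/\sqrt{1-\epsilon}$.
\item[(b)] If $\beta>\ln(1+\beta/\delta)$, then
\begin{equation}\label{eq:tight}
G_\beta\le\frac1{\sqrt{1-\epsilon}}\sqrt{\frac{\beta+1}{\beta-\ln(1+\beta/\delta)}} .
\end{equation}
In particular, $G_\beta\to1/\sqrt{1-\epsilon}$ as $\beta\to\infty$.
\item[(c)] The set of gains of regular binary-input channels is exactly the interval $\big(1/\sqrt{1-\epsilon},\ \Gamma(\epsilon,\delta)\big]$. Every value in it is the gain of some $\mathcal W_\beta$.
\end{enumerate}
\end{proposition}

Identity~\eqref{eq:chain} explains part (b). The convexity step of~\cite{BLB} discards the information that the eavesdropper obtains on whether the codeword is all-zero. For $\mathcal W_\beta$, a displacement of order $\beta^{-1/2}$ already exhausts the covertness budget, and this information vanishes as $\beta\to\infty$.

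Our last result concerns the coding scheme. Call a sequence of codes \emph{zero-padded} if the probability of the event that $X^n\neq0^n$ and decoding fails tends to $0$. This covers the construction of~\cite{BLB}, which adds all-zero codewords to a code of vanishing error probability.

\begin{proposition}\label{prop:decoy}
For every $\epsilon\in(0,1)$ and $\delta>0$, there are a regular channel with three input letters and qubit outputs, and a number $L'<L_{\epsilon,\delta}$, such that every zero-padded sequence of $(n,M,\epsilon,\delta)$-codes satisfies $\limsup_n(\ln M)/\sqrt n\le L'$.
\end{proposition}

In this example, the receiver cannot tell the third letter from silence. Sending it for the abandoned messages nevertheless lowers the relative entropy.

We do not know whether $G\le\Gamma$ holds for all channels with three or more letters and complex eavesdropper states. We also make no claim about the key length, or about channels with infinite alphabets such as the AWGN channel itself.

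\section{Proof of Proposition~\ref{prop:formula}}\label{sec:p1}

A \emph{local family} consists of an invertible state $\rho_0$ and a linear map $t\mapsto\Delta_t$ from $\R^m$ to the traceless Hermitian matrices. The definitions of $\|t\|$, $\Phi_t$ and $\Psi$ apply to any local family. We write $\rho_{t,n}=\rho_0+\Delta_t/\sqrt n$, which is an invertible state for bounded $t$ and large $n$. The \emph{composition} of a word $x^n$ is the vector $t\in\R^m_+$ such that each letter $x\ne0$ occurs $t_x\sqrt n$ times.

\begin{lemma}\label{lem:clt}
(a) If the compositions of random words $X^n$ converge in law to $T$ along some sequence of blocklengths, then $\liminf D(\E\rho_{X^n}\|\rho_0^{\otimes n})\ge\Psi(T)$ along that sequence.

(b) For every local family and every bounded random vector $T$ in $\R^m$, we have $D(\E\rho_{T,n}^{\otimes n}\|\rho_0^{\otimes n})\to\Psi(T)$.
\end{lemma}

Appendix~\ref{app:clt} derives this lemma from the quantum central limit theorem. We need two more properties of $\Psi$. Let $T^{(r)}$ denote $T$ conditioned on the event $\max_x|T_x|\le r$.

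\begin{lemma}\label{lem:props}
(a) For every $T$, $\limsup_{r\to\infty}\Psi(T^{(r)})\le\Psi(T)$.

(b) For bounded $T$ and rational $s\in(0,1)$, $\Psi(\sqrt s\,T)\le s\Psi(T)$.
\end{lemma}

\begin{IEEEproof}
(a) Let $p_r$ be the probability of the conditioning event, and split $\E\Phi_T$ according to this event. The chain rule gives $p_r\Psi(T^{(r)})\le\Psi(T)+h(p_r)$, because the Holevo information of a two-state ensemble is at most the binary entropy $h$ of its weights. Now use $p_r\to1$.

(b) Let $D_j=D(\E\rho_{T,n}^{\otimes j}\|\rho_0^{\otimes j})$. By strong subadditivity and permutation invariance, the entropy of $\E\rho_{T,n}^{\otimes j}$ is concave in $j$. Hence $D_j$ is convex in $j$, with $D_0=0$, and $D_{sn}\le sD_n$ whenever $sn$ is an integer. Since $\rho_{T,n}=\rho_{\sqrt sT,\,sn}$, Lemma~\ref{lem:clt}(b) gives the claim.
\end{IEEEproof}

\subsection{Converse}
Take a subsequence of codes along which $(\ln M)/\sqrt n$ tends to a limit $\bar L\le\infty$, and fix $L<\bar L$. Let $T_n$ be the composition of $X^n$. Superadditivity, convexity and Pinsker's inequality give
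\begin{equation}
\delta\ge nD\big(\rho_0+\Delta_{\E T_n}/\sqrt n\,\big\|\,\rho_0\big)\ge\tfrac12\|\Delta_{\E T_n}\|_1^2 .
\end{equation}
By regularity, $\E T_n$ is bounded. The vectors $T_n$ are nonnegative, so their laws are tight. Pass to a subsequence on which $T_n\to T$ in law. Lemma~\ref{lem:clt}(a) shows that $\Psi(T)\le\delta$.

For reliability, we use the R\'enyi method for strong converses (cf.~\cite{ON}). For $s\in(0,1]$, let $d_s(t)=s^{-1}\sum_xt_x\ln\Tr\sigma_x^{1+s}\sigma_0^{-s}$. On $\R^m_+$, it decreases to $d(t)$ as $s\downarrow0$. The quantity $\Tr\sigma^{1+s}\sigma'^{-s}$ does not increase under measurements~\cite{Petz}. So, for a word of composition $t$ and $0\le\Lambda\le I$,
\begin{equation}
\Tr\sigma_{x^n}\Lambda\le\Big(e^{\sqrt n\,d_s(t)}\Tr\sigma_0^{\otimes n}\Lambda\Big)^{s/(1+s)} .
\end{equation}
Since $\E\Tr\sigma_0^{\otimes n}\Lambda_{W,K}\le1/M$, Jensen's inequality yields
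\begin{equation}\label{eq:sc}
\Prob[\text{decoding succeeds},\ d_s(T_n)<L]\le\big(e^{L\sqrt n}/M\big)^{s/(1+s)}\longrightarrow0 .
\end{equation}
Hence $\Prob[d_s(T_n)\ge L]\ge1-\epsilon-o(1)$. The set $\{d_s\ge L\}$ is closed, so $\Prob[d_s(T)\ge L]\ge1-\epsilon$. Letting $s\downarrow0$ shows that $(T,L)$ is feasible.

\subsection{Achievability}
Let $(T,L)$ be feasible and $0<L'<L$. We first find a bounded $T'$ in $\R_+^m$ with
\begin{equation}\label{eq:strict}
\Psi(T')<\delta,\qquad\Prob[d(T')>L']>1-\epsilon .
\end{equation}
Choose a rational $s<1$ with $\sqrt sL>L'$, and a point $t_0\in\R_+^m$ with $d(t_0)\ge L$. Let $T''$ equal $t_0$ with probability $\eta$ and $T^{(r)}$ otherwise. Take $\eta>0$ small and then $r$ large. Then $\Prob[d(T'')\ge L]>1-\epsilon$, and $\Psi(T'')<\delta/s$ by convexity and Lemma~\ref{lem:props}(a). By Lemma~\ref{lem:props}(b), $T'=\sqrt s\,T''$ satisfies~\eqref{eq:strict}. This also proves the last sentence of the proposition.

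Draw $t$ from the law of $T'$. Then draw $M=\lceil e^{L'\sqrt n}\rceil$ codewords with independent letters of law $P$, where $P(x)=t_x/\sqrt n$ for $x\neq0$. Decode each codebook optimally, and put $\sigma_P=\sum_xP(x)\sigma_x$. The random coding bound of Hayashi and Nagaoka~\cite{HN}, in the form derived in~\cite{Hay}, states that the expected error probability given $t$ is at most
\begin{equation}
4M^u\Big(\sum_xP(x)\Tr\sigma_x^{1-u}\sigma_P^u\Big)^n,\qquad0<u<1 .
\end{equation}
Because $\Tr\sigma_0^{1-u}\sigma_P^u\le1$ and $\sigma_P\to\sigma_0$, this is at most
\begin{equation}
4\exp\Big(\sqrt n\Big[uL'-\sum_{x=1}^mt_x\big(1-\Tr\sigma_x^{1-u}\sigma_0^u\big)+o(1)\Big]\Big).
\end{equation}
The sum equals $u\,d(t)+o(u)$ as $u\downarrow0$. For a small enough $u$, the bound thus tends to zero whenever $d(t)>L'$. By dominated convergence and~\eqref{eq:strict}, the error probability averaged over $t$ and the codebook is below $\epsilon$ for large $n$. The eavesdropper's average state is $\E\rho_{T',n}^{\otimes n}$. By Lemma~\ref{lem:clt}(b), its relative entropy from $\rho_0^{\otimes n}$ is below $\delta$ for large $n$.

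For each $n$ there are finitely many codebooks, and both quantities are continuous in the law of the codebook. We may therefore replace this law by one with rational probabilities, which a finite uniform key can generate. Thus $L_{\epsilon,\delta}\ge L'$, and the proposition follows.

\section{Proof of Proposition~\ref{prop:upper}}\label{sec:p2}

We start with a way to compare two local families. Let $\omega$ be an invertible state on an auxiliary finite-dimensional space, and let $R=(R_1,\dots,R_m)$ be Hermitian matrices on that space. With $e_x$ the standard basis of $\R^m$, define
\begin{equation}
Q(\omega,R)=\Big\|\sum_{x=1}^mR_x\otimes\Delta_{e_x}\Big\|^2_{\omega\otimes\rho_0}.
\end{equation}

\begin{lemma}\label{lem:swap}
Let $Q,\Psi$ and $Q',\Psi'$ belong to two local families indexed by $\R^m$. If $Q(\omega,R)\ge Q'(\omega,R)$ for all $\omega$ and $R$, then $\Psi(T)\ge\Psi'(T)$ for every bounded $T$.
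\end{lemma}

The proof is in Appendix~\ref{app:swap}. We use this lemma to compare a quantum family with a classical one.

\begin{lemma}\label{lem:compare}
Consider a local family for which $m=1$, or for which $\rho_0$ and all $\Delta_t$ are real in a common orthonormal basis. Let $\ell:\R^m\to\R$ be linear with $|\ell(t)|\le\|t\|$. Then $\Psi(T)\ge\PsiG(\ell(T))$ for every random vector $T$.
\end{lemma}

\begin{IEEEproof}
We first show that, for all $p,q,a,b>0$,
\begin{equation}\label{eq:means}
c(pa,qb)+c(pb,qa)\ge2c(p,q)\,c(a,b).
\end{equation}
Let $\kappa(z)=z/\sinh z$, so that $c(a,b)=\kappa(\frac12\ln\frac ab)/\sqrt{ab}$. Then~\eqref{eq:means} reads $\kappa(x+y)+\kappa(x-y)\ge2\kappa(x)\kappa(y)$ for real $x,y$. By symmetry and continuity, we may take $x>y>0$. The addition formulas give
\begin{equation}
\frac{\kappa(x+y)+\kappa(x-y)}{2\kappa(x)\kappa(y)}=\frac{y^{-1}\coth y-x^{-1}\coth x}{(\sinh y)^{-2}-(\sinh x)^{-2}} .
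\end{equation}
The denominator on the right is positive. The ratio is at least $1$ because
\begin{equation}
\frac{\coth z}{z}-\frac1{\sinh^2z}=\frac{(z\coth z)'}{z}=\sum_{j\ge1}\frac{4\pi^2j^2}{(z^2+\pi^2j^2)^2}
\end{equation}
decreases on $z>0$. Here we used $z\coth z=1+2\sum_{j\ge1}z^2/(z^2+\pi^2j^2)$. (This monotonicity is equivalent to the hyperbolic Wilker inequality~\cite{Zhu}.)

Now let $\omega=\sum_kp_k|k\rangle\langle k|$, and let $\zeta_{kl}\in\mathbb C^m$ have the coordinates $\langle k|R_x|l\rangle$. Extend $\Delta$ and $\ell$ linearly to $\mathbb C^m$. By~\eqref{eq:km},
\begin{equation}\label{eq:Q}
Q(\omega,R)=\sum_{k,l}\sum_{i,j}\big|(\Delta_{\zeta_{kl}})_{ij}\big|^2c(p_k\lambda_i,p_l\lambda_j).
\end{equation}
Under either hypothesis, $|(\Delta_\zeta)_{ij}|=|(\Delta_\zeta)_{ji}|$ for all $\zeta\in\mathbb C^m$; in the real case, we choose a real eigenbasis of $\rho_0$. We may thus average the terms $(i,j)$ and $(j,i)$ and apply~\eqref{eq:means}:
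\begin{align}
Q(\omega,R)&\ge\sum_{k,l}c(p_k,p_l)\sum_{i,j}\big|(\Delta_{\zeta_{kl}})_{ij}\big|^2c(\lambda_i,\lambda_j)\nonumber\\
&=\sum_{k,l}c(p_k,p_l)\big(\|\operatorname{Re}\zeta_{kl}\|^2+\|\operatorname{Im}\zeta_{kl}\|^2\big)
\ \ge\ \sum_{k,l}c(p_k,p_l)\,|\ell(\zeta_{kl})|^2 .
\end{align}
The last expression is $Q'(\omega,R)$ for the qubit family $\rho_0'=I/2$, $\Delta'_t=\ell(t)\mathsf Z/2$. For that family, $\Psi'(T)=\PsiG(\ell(T))$. Lemma~\ref{lem:swap} proves the claim for bounded $T$. For general $T$, apply it to $T^{(r)}$, and use Lemma~\ref{lem:props}(a) and the lower semicontinuity of relative entropy.
\end{IEEEproof}

Let $(T,L)$ be feasible, with $T$ bounded and $L>0$, and put $\theta=L/C$. By Proposition~\ref{prop:formula}, the supremum of such $\theta$ is $G\sqrt{2\delta}$. Let $\ell(t)$ be the Kubo--Mori inner product of $\Delta_{t^*}$ and $\Delta_t$ at $\rho_0$, so that $|\ell(t)|\le\|t\|$. For $t\in\R_+^m$, the inequality $d(t^*+st)\le C\|t^*+st\|$ holds for $s\ge0$, with equality at $s=0$. Differentiating at $0$ gives $d(t)\le C\ell(t)$. Therefore $V=\ell(T)$ satisfies
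\begin{equation}\label{eq:V}
V\ge0,\qquad\Prob[V\ge\theta]\ge1-\epsilon .
\end{equation}

\emph{Part (a).} Define
\begin{equation}
\varphi_\theta(v)=\E\ln\big(\epsilon+(1-\epsilon)e^{\theta(v+N)-\theta^2/2}\big).
\end{equation}
Then $0<\varphi_\theta'<\theta$ and $\psi_\epsilon(\theta)=\epsilon\varphi_\theta(0)+(1-\epsilon)\varphi_\theta(\theta)$. At $v=0$, the argument of the logarithm has mean $1$. The Donsker--Varadhan inequality therefore gives, for every bounded real $U$,
\begin{equation}\label{eq:dv}
\PsiG(U)\ge\E\varphi_\theta(U).
\end{equation}
Applied to two-point laws, this shows that $\psi_\epsilon$ is strictly increasing. It is unbounded because $\psi_\epsilon(\theta)\ge(1-\epsilon)\theta^2/2-\ln2$.

Lemma~\ref{lem:compare},~\eqref{eq:dv} and~\eqref{eq:V} now give $\delta\ge\Psi(T)\ge\E\varphi_\theta(V)\ge\psi_\epsilon(\theta)$. Thus $G\le\Gamma$.

Commuting states are simultaneously diagonal, hence real, and no mode in~\eqref{eq:Phi} is then displaced. Let $T_\theta$ equal $\theta t^*$ with probability $1-\epsilon$ and $0$ otherwise. For commuting states, $\Psi(T_\theta)=\psi_\epsilon(\theta)$, and the choice $\theta=\Gamma\sqrt{2\delta}$ shows that $G=\Gamma$.

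\emph{Part (b).} We reduce to a one-parameter family by Gaussian extremality (cf.~\cite{HW}). Let $\tilde T$ be a Gaussian vector with the same mean and covariance as $T$. The states $\E\Phi_T$ and $\E\Phi_{\tilde T}$ have the same first and second moments. Both $\E\Phi_{\tilde T}$ and $\Phi_0$ are faithful Gaussian states, so their logarithms are quadratic in the classical coordinates and the mode operators. It follows that
\begin{equation}
\Psi(T)=D(\E\Phi_T\|\E\Phi_{\tilde T})+\Psi(\tilde T)\ge\Psi(\tilde T).
\end{equation}
Let $v$ be the variance of $V$. Regressing $\tilde T$ on $\ell(\tilde T)$ gives $\tilde T=A+B$ with $A$ and $B$ independent, where $A$ is centered and supported on a line through the origin, $\ell(A)\sim\mathcal N(0,v)$, and $\E B=\E T$.

The states $\Phi_t$ are displacements of each other, and a random displacement by $A$ is a channel. By the chain rule and data processing,
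\begin{equation}
\chi(\tilde T)\le\chi(A)+\chi(B)=\chi(A)+\chi(B-\E B)\le\chi(A)+\tfrac12\E\|B-\E B\|^2 .
\end{equation}
By~\eqref{eq:chain}, this says that $\Psi(\tilde T)\ge\Psi(A)+\|\E T\|^2/2$. Lemma~\ref{lem:compare}, applied to the line that supports $A$, gives $\Psi(A)\ge(v-\ln(1+v))/2$. Since $\|\E T\|\ge\E V$, we obtain
\begin{equation}
2\delta\ge\E V^2-\ln(1+v).
\end{equation}
Put $\mu=(1-\epsilon)\theta$ and $v_0=\epsilon(1-\epsilon)\theta^2$. The concavity of the logarithm and the bound $v\le\E(V-\mu)^2$ imply
\begin{equation}
2\delta\ge\E\Big[V^2-\frac{(V-\mu)^2-v_0}{1+v_0}\Big]-\ln(1+v_0).
\end{equation}
The bracket is increasing in $V\ge0$. By~\eqref{eq:V}, its mean is at least its mean under the law with mass $\epsilon$ at $0$ and mass $1-\epsilon$ at $\theta$, which is $(1-\epsilon)\theta^2$. Taking the supremum over $\theta$ proves~\eqref{eq:general}.

\section{Proof of Proposition~\ref{prop:lower}}\label{sec:p3}

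\emph{Part (a).} Consider the two-point vector $T_\theta$ defined above. By~\eqref{eq:chain} and Pinsker's inequality,
\begin{equation}
\Psi(T_\theta)\le\tfrac12(1-\epsilon)\theta^2-\tfrac12\epsilon(1-\epsilon)\|\Phi_{\theta t^*}-\Phi_0\|_1^2 .
\end{equation}
The right side is continuous in $\theta$ and is strictly below $\delta$ at $\theta=\sqrt{2\delta/(1-\epsilon)}$. Hence $(T_\theta,C\theta)$ is feasible for some larger $\theta$.

\emph{Part (b).} For the state $\rho_0$ in~\eqref{eq:qubit}, the matrix $\mathsf B=\mathsf X/\sqrt{2c(\lambda_1,\lambda_2)}$ has Kubo--Mori norm $1$. Let $\Psi_\beta$ belong to the local family $v\mapsto v\mathsf B$ at $\rho_0$. With $V=\|T\|$, Proposition~\ref{prop:formula} becomes
\begin{equation}\label{eq:Gbeta}
G_\beta\sqrt{2\delta}=\sup\big\{\theta:\ \Psi_\beta(V)\le\delta\text{ and }\Prob[V\ge\theta]\ge1-\epsilon\text{ for some bounded }V\ge0\big\}.
\end{equation}
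For $\beta>0$, the classical factor in~\eqref{eq:Phi} is constant. Thus $\Psi_\beta(V)=D(\omega\|\tau(\beta,0))$, where $\omega=\E\,\tau(\beta,V/\sqrt{2\beta})$. The mean photon number $\nu=\Tr\omega a^\dagger a$ is at least $\E V^2/(2\beta)$. Let $\gamma=\ln(1+\beta/\delta)<\beta$, so that $\ln(1-e^{-\gamma})\ge-\delta/\beta$. Then
\begin{align}
\Psi_\beta(V)&=D(\omega\|\tau(\gamma,0))+(\beta-\gamma)\nu+\ln\frac{1-e^{-\gamma}}{1-e^{-\beta}}\nonumber\\
&\ge\Big(1-\frac\gamma\beta\Big)\frac{\E V^2}2-\frac\delta\beta .\label{eq:mode}
\end{align}
In~\eqref{eq:Gbeta} we have $\E V^2\ge(1-\epsilon)\theta^2$. Hence $(1-\epsilon)\theta^2\le2\delta(\beta+1)/(\beta-\gamma)$, which is~\eqref{eq:tight}.

\emph{Part (c).} By part (a) and Proposition~\ref{prop:upper}(a), every binary-input gain lies in the stated interval. The two states of $\mathcal W_0$ commute, so $G_0=\Gamma$. In view of part (b), it remains to show that $G_\beta$ is continuous on $[0,\infty)$.

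For the family $v\mapsto v\mathsf B$, formula~\eqref{eq:Q} reads
\begin{equation}
Q_\beta(\omega,R)=\sum_{k,l}\frac{|R_{kl}|^2}{\sqrt{p_kp_l}}\cdot\frac{\kappa(x_{kl}+\beta/2)+\kappa(x_{kl}-\beta/2)}{2\kappa(\beta/2)},\qquad x_{kl}=\frac12\ln\frac{p_k}{p_l}.
\end{equation}
Since $|(\ln\kappa)'(z)|=|\coth z-1/z|\le1$, we have $Q_\beta\ge e^{-|\beta-\beta'|}Q_{\beta'}$ for all $\beta,\beta'\ge0$. Apply Lemma~\ref{lem:swap} with the second family scaled by $e^{-|\beta-\beta'|/2}$. It gives $\Psi_\beta(V)\ge\Psi_{\beta'}(e^{-|\beta-\beta'|/2}V)$. By~\eqref{eq:Gbeta}, $G_{\beta'}\ge e^{-|\beta-\beta'|/2}G_\beta$. Exchanging $\beta$ and $\beta'$ shows that $\ln G_\beta$ is Lipschitz, which completes the proof.

\section{Proof of Proposition~\ref{prop:decoy}}\label{sec:p4}

Keep $\rho_0$ and $\mathsf B$ from Section~\ref{sec:p3}, with $\beta$ large. The matrix $\mathsf A=\sqrt{\lambda_1\lambda_2}\,\mathsf Z$ also has Kubo--Mori norm $1$. Choose $\eta>0$ small enough that
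\begin{equation}
\rho_1=\rho_0+\eta(\mathsf B+\mathsf A),\qquad\rho_2=\rho_0+\eta(\mathsf B-\mathsf A)
\end{equation}
are states. Let $\sigma_0=\sigma_2=\rho_0$ and $\sigma_1=\rho_1$. This channel is regular.

Write $S=\eta T$, $U=S_1-S_2$ and $V=S_1+S_2$. Then $\Delta_T=U\mathsf A+V\mathsf B$ and $d(T)=C_1S_1$, where $C_1=D(\rho_1\|\rho_0)/\eta$. The limiting state is $\Phi_T=\mathcal N(U,1)\otimes\tau(\beta,V/\sqrt{2\beta})$. For bounded $T$,
\begin{equation}\label{eq:sandwich}
\PsiG(U)+\Psi_\beta(V)\le\Psi(T)\le\PsiG(U)+\tfrac12\E V^2 .
\end{equation}
The first inequality is superadditivity with respect to the product state $\Phi_0$. The second follows from~\eqref{eq:chain}, because discarding the mode does not increase $\chi$. Define $\theta_0>0$ by
\begin{equation}
\psi_\epsilon(\theta_0)+\tfrac12(1-\epsilon)\theta_0^2=\delta .
\end{equation}

\emph{Codes that use the third letter.} Let $S=(\theta,0)$ with probability $1-\epsilon$ and $S=(0,s)$ otherwise. Denote the right side of~\eqref{eq:sandwich} by $J(\theta,s)$. This function is smooth and does not depend on $\beta$ or $\eta$. It satisfies $J(\theta_0,0)=\delta$, and differentiation under the integral gives
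\begin{equation}
\frac{\partial J}{\partial s}(\theta_0,0)=-\epsilon\,\varphi_{\theta_0}'(0)<0 .
\end{equation}
So there are $s>0$ and $\theta_2>\theta_0$, depending only on $\epsilon$ and $\delta$, with $J(\theta_2,s)\le\delta$. Proposition~\ref{prop:formula} gives $L_{\epsilon,\delta}\ge C_1\theta_2$.

\emph{Zero-padded codes.} Fix $\theta_1\in(\theta_0,\theta_2)$ and let $L'=C_1\theta_1$. Suppose that a zero-padded sequence has $\limsup(\ln M)/\sqrt n>L'$. The converse in Section~\ref{sec:p1} gives a subsequential limit $T$ of the compositions $T_n$ such that $(T,L')$ is feasible. By~\eqref{eq:sc} and zero-padding, $\Prob[T_n\ne0,\ d_u(T_n)<L']\to0$ along this subsequence, for each $u\in(0,1]$. The set $\{t\ne0:d_u(t)<L'\}$ is open, so it has probability zero under $T$. Letting $u\downarrow0$, we find that almost surely $S=0$ or $S_1\ge\theta_1$. The second event has probability at least $1-\epsilon$.

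Let $b=1-\gamma/\beta\in(0,1)$, with $\gamma$ as in~\eqref{eq:mode}. If $T$ is bounded, then~\eqref{eq:sandwich},~\eqref{eq:dv} and~\eqref{eq:mode} give
\begin{equation}
\Psi(T)\ge\E\Big[\varphi_{\theta_1}(S_1-S_2)+\frac b2(S_1+S_2)^2\Big]-\frac\delta\beta .
\end{equation}
The bracket increases with $S_1$, and $\varphi'_{\theta_1}<\theta_1$. When $S_1\ge\theta_1$, the bracket is therefore at least
\begin{equation}
\varphi_{\theta_1}(\theta_1)+\frac b2\theta_1^2-(1-b)\theta_1S_2+\frac b2S_2^2\ \ge\ \varphi_{\theta_1}(\theta_1)+\frac b2\theta_1^2-\frac{(1-b)^2\theta_1^2}{2b}.
\end{equation}
When $S=0$, it equals $\varphi_{\theta_1}(0)<\varphi_{\theta_1}(\theta_1)$. Consequently,
\begin{equation}\label{eq:final}
\Psi(T)\ge\psi_\epsilon(\theta_1)+\frac b2(1-\epsilon)\theta_1^2-\frac{(1-b)^2\theta_1^2}{2b}-\frac\delta\beta .
\end{equation}
For unbounded $T$, the same argument applies to $T^{(r)}$, for which $S_1\ge\theta_1$ has probability at least $1-\epsilon-o(1)$. Lemma~\ref{lem:props}(a) then gives~\eqref{eq:final} again.

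As $\beta\to\infty$, we have $b\to1$, and the right side of~\eqref{eq:final} tends to $\psi_\epsilon(\theta_1)+(1-\epsilon)\theta_1^2/2>\delta$. For $\beta$ large enough, depending only on $\epsilon$ and $\delta$, this contradicts $\Psi(T)\le\delta$. Since $L'<C_1\theta_2\le L_{\epsilon,\delta}$, the proposition follows.

\appendices
\section{Proof of Lemma~\ref{lem:clt}}\label{app:clt}

We combine the standard computation behind the quantum central limit theorem (see~\cite{OP,GJ}) with the following formula~\cite{Kosaki}, \cite[Chapter 5]{OP}. Here $\omega(O)$ denotes the expectation of $O$ in the state $\omega$.

\begin{theorem}[Kosaki]\label{thm:kosaki}
Let $\omega$ and $\phi$ be normal states on a von Neumann algebra, and let $\mathcal A$ be a $*$-strongly dense subspace containing the identity. Then
\begin{equation}\label{eq:kosaki}
D(\omega\|\phi)=\sup\bigg\{\ln r-\int_{1/r}^\infty\Big[\omega\big(y(u)^\dagger y(u)\big)+\frac1u\phi\big(x(u)x(u)^\dagger\big)\Big]\frac{\dd u}u\bigg\},
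\end{equation}
where $y=I-x$. The supremum is over positive integers $r$ and $\mathcal A$-valued step functions $x$ that have finitely many steps and equal $I$ for large $u$.
\end{theorem}

Let $z\in\mathcal V$ be the classical coordinate in~\eqref{eq:Phi}, and let $a_{ij}$ be the annihilation operators. For a Hermitian $A$ with $\Tr\rho_0A=0$, define
\begin{equation}
F(A)=\Tr(Az)+\sum_{\lambda_i>\lambda_j}\sqrt{\lambda_i-\lambda_j}\,\big(A_{ij}a_{ij}+A_{ji}a_{ij}^\dagger\big),
\end{equation}
and put $\mathsf W(A)=e^{\ii F(A)}$ and $\mathsf W_n(A)=(e^{\ii A/\sqrt n})^{\otimes n}$. The operators $\mathsf W(A)$ run through all products of a character of $\mathcal V$ and a Weyl operator of the modes. Their span $\mathcal A$ is a unital $*$-algebra that generates the algebra of the limiting system, so it is $*$-strongly dense.

Write $\omega_n\rightsquigarrow\omega$ if $\omega_n(\mathsf W_n(A)\mathsf W_n(B))\to\omega(\mathsf W(A)\mathsf W(B))$ for all such $A$ and $B$. Take any step function in~\eqref{eq:kosaki}, expand its values in the operators $\mathsf W(A)$, with $I=\mathsf W(0)$, and replace each $\mathsf W(A)$ by $\mathsf W_n(A)$. The result is admissible for the $n$-letter system. The expression in braces is then $\ln r$ plus a fixed finite linear combination of expectations of products $\mathsf W_n(A)\mathsf W_n(B)$. Passing to the limit and taking the supremum, we get
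\begin{equation}\label{eq:lsc}
\omega_n\rightsquigarrow\omega,\quad\phi_n\rightsquigarrow\phi\quad\Longrightarrow\quad\liminf_nD(\omega_n\|\phi_n)\ge D(\omega\|\phi).
\end{equation}

Under $\Phi_0$, the operator $a_{ij}^\dagger a_{ij}$ has mean $\lambda_j/(\lambda_i-\lambda_j)$. A direct computation then gives $\Phi_0(F(A)F(B))=\Tr\rho_0AB$ and $\Phi_t(F(A))=\Tr\Delta_tA$. Since $\Phi_t$ is Gaussian,
\begin{equation}\label{eq:cf}
\Phi_t\big(\mathsf W(A)\mathsf W(B)\big)=\exp\big(\ii\Tr\Delta_t(A+B)-\xi\big),\qquad\xi=\Tr\rho_0\big(\tfrac12A^2+\tfrac12B^2+AB\big).
\end{equation}
On the other hand, $U_n=e^{\ii A/\sqrt n}e^{\ii B/\sqrt n}$ satisfies
\begin{equation}
\Tr\rho_0U_n=1-\frac\xi n+O(n^{-3/2}),\qquad\Tr\Delta_tU_n=\frac{\ii\Tr\Delta_t(A+B)}{\sqrt n}+O(n^{-1}),
\end{equation}
uniformly for bounded $t$. Hence both $(\Tr\rho_{t,n}U_n)^n$ and, for a word $x^n$ of composition $t$, the product $\prod_i\Tr\rho_{x_i}U_n$ equal the right side of~\eqref{eq:cf} up to $O(n^{-1/2})$, uniformly for bounded $t$. These expectations have modulus at most $1$. In the setting of part (a), it follows that $\E\rho_{X^n}\rightsquigarrow\E\Phi_T$ and $\rho_0^{\otimes n}\rightsquigarrow\Phi_0$. So~\eqref{eq:lsc} proves part (a).

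For part (b), let $\omega_n=\E\rho_{T,n}^{\otimes n}$. Then $\omega_n\rightsquigarrow\E\Phi_T$, and $\rho_{t,n}^{\otimes n}\rightsquigarrow\Phi_t$ for every $t$. By the chain rule,~\eqref{eq:local} and~\eqref{eq:chain},
\begin{equation}
D(\omega_n\|\rho_0^{\otimes n})+\E D(\rho_{T,n}^{\otimes n}\|\omega_n)=n\,\E D(\rho_{T,n}\|\rho_0)\longrightarrow\Psi(T)+\chi(T).
\end{equation}
By~\eqref{eq:lsc} and Fatou's lemma, the two terms on the left have lower limits at least $\Psi(T)$ and $\chi(T)$, respectively. Each of them must therefore converge to its bound.

\section{Proof of Lemma~\ref{lem:swap}}\label{app:swap}

Choose $b$ such that $\pm\Delta_T\le b\rho_0$ and $\pm\Delta'_T\le b\rho_0'$ almost surely, and let $n\ge4b^2$. For $0\le j\le n$, define
\begin{equation}
D_j=D\Big(\E\big[\rho_{T,n}^{\otimes j}\otimes(\rho'_{T,n})^{\otimes(n-j)}\big]\,\Big\|\,\rho_0^{\otimes j}\otimes(\rho_0')^{\otimes(n-j)}\Big).
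\end{equation}
Fix $j\ge1$. The systems in $D_j$ and $D_{j-1}$ have $n-1$ factors in common. Let $\omega_t$ be the state of these factors given $T=t$, and put $\omega=\E\omega_T$ and $R_x=\E[T_x\omega_T]$. The state $\omega$ is invertible.

Up to the order of the factors, the first argument of $D_j$ is $\omega\otimes\rho_0+H$, where
\begin{equation}
H=\frac1{\sqrt n}\E[\omega_T\otimes\Delta_T]=\frac1{\sqrt n}\sum_xR_x\otimes\Delta_{e_x},\qquad\pm H\le\frac b{\sqrt n}\,\omega\otimes\rho_0 .
\end{equation}
Its marginal on the common factors is $\omega$, so $D_j=D(\omega\|\omega_0)+D(\omega\otimes\rho_0+H\|\omega\otimes\rho_0)$. The same decomposition holds for $D_{j-1}$, with the same $\omega$ and $R$ and with the primed family in the remaining factor. Applying~\eqref{eq:local} to both gives
\begin{equation}
D_j-D_{j-1}\ge\frac{Q(\omega,R)-Q'(\omega,R)}{2n}-\frac{2b^3}{n^{3/2}}\ge-\frac{2b^3}{n^{3/2}} .
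\end{equation}
Summing over $j$ yields $D_n\ge D_0-2b^3/\sqrt n$. By Lemma~\ref{lem:clt}(b), $D_n\to\Psi(T)$ and $D_0\to\Psi'(T)$, which proves the lemma.

\begin{thebibliography}{20}
\bibitem{BGT} B. A. Bash, D. Goeckel, and D. Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 31, no. 9, pp. 1921--1930, 2013.
\bibitem{WWZ} L. Wang, G. W. Wornell, and L. Zheng, ``Fundamental limits of communication with low probability of detection,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 6, pp. 3493--3503, 2016.
\bibitem{Bloch} M. R. Bloch, ``Covert communication over noisy channels: A resolvability perspective,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 5, pp. 2334--2354, 2016.
\bibitem{Wang} L. Wang, ``Optimal throughput for covert communication over a classical-quantum channel,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2016, arXiv:1603.05823.
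\bibitem{Bullock} M. S. Bullock, A. Sheikholeslami, M. Tahmasbi, R. C. Macdonald, S. Guha, and B. A. Bash, ``Fundamental limits of covert communication over classical-quantum channels,'' arXiv:1601.06826.
\bibitem{TB} M. Tahmasbi and M. R. Bloch, ``First- and second-order asymptotics in covert communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 4, pp. 2190--2212, 2019.
\bibitem{ZZL} Q. Zhang, L. Zhou, and X. Li, ``Exact second-order asymptotics for covert communication over DMCs with variational distance constraints,'' arXiv:2609.24675, 2026.
\bibitem{Pol} Y. Polyanskiy, ``Channel coding: Non-asymptotic fundamental limits,'' Ph.D. dissertation, Princeton University, 2010.
\bibitem{BLB} C. Bouette, L. Luzzi, and M. Bloch, ``Covert capacity of AWGN channels under average error probability,'' arXiv:2506.14483, 2025.
\bibitem{GJ} M. Gu\c{t}\u{a} and A. Jen\v{c}ov\'a, ``Local asymptotic normality in quantum statistics,'' \emph{Commun. Math. Phys.}, vol. 276, pp. 341--379, 2007.
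\bibitem{KG} J. Kahn and M. Gu\c{t}\u{a}, ``Local asymptotic normality for finite dimensional quantum systems,'' \emph{Commun. Math. Phys.}, vol. 289, pp. 597--652, 2009.
\bibitem{KM} S. B. Korada and A. Montanari, ``Applications of the Lindeberg principle in communications and statistical learning,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 4, pp. 2440--2450, 2011.
\bibitem{ON} T. Ogawa and H. Nagaoka, ``Strong converse to the quantum channel coding theorem,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 7, pp. 2486--2489, 1999.
\bibitem{Petz} D. Petz, ``Quasi-entropies for finite quantum systems,'' \emph{Rep. Math. Phys.}, vol. 23, pp. 57--65, 1986.
\bibitem{HN} M. Hayashi and H. Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 7, pp. 1753--1768, 2003.
\bibitem{Hay} M. Hayashi, ``Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding,'' \emph{Phys. Rev. A}, vol. 76, 062301, 2007.
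\bibitem{Zhu} L. Zhu, ``On Wilker-type inequalities,'' \emph{Math. Inequal. Appl.}, vol. 10, no. 4, pp. 727--731, 2007.
\bibitem{HW} A. S. Holevo and R. F. Werner, ``Evaluating capacities of bosonic Gaussian channels,'' \emph{Phys. Rev. A}, vol. 63, 032312, 2001.
\bibitem{OP} M. Ohya and D. Petz, \emph{Quantum Entropy and Its Use}. Springer, 1993.
\bibitem{Kosaki} H. Kosaki, ``Relative entropy of states: A variational expression,'' \emph{J. Operator Theory}, vol. 16, pp. 335--348, 1986.
\end{thebibliography}

\end{document}
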